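# Ill-conditioned Hankel Matrices Are Incoherent up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for low-rank Hankel recovery depend on an incoherence parameter $\mu$ and a condition number $\kappa$, which are treated as unrelated. We prove that $\mu\le C\log(2\kappa)$ for every undamped sum of exponentials, with an absolute constant and no frequency separation. The logarithm is sharp, and damping contributes an explicit additional term. We also determine, up to absolute powers, the least condition number that a given set of frequencies allows: it is their extrapolation constant. Consequently, the worst-case cost of ill-conditioning in the tangent-space sampling condition is logarithmic in $\kappa$.

## 1 Introduction

Low-rank Hankel matrices represent sums of exponentials in array processing, spectroscopy, system identification and forecasting. A signal $x_0,\dots,x_{n-1}$ gives the matrix
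$$X=(x_{i+j})_{0\le i<d,\ 0\le j<n_2},\qquad n=d+n_2-1,$$
where we take $d\le n_2$. Let $X=U\Sigma V^*$ have rank $r$, and put $c_s=n/d$. Its condition number is $\kappa=\sigma_1/\sigma_r$. Its incoherence $\mu$ is the least number such that
$$\max\{\|U\|_{2,\infty}^2,\ \|V\|_{2,\infty}^2\}\le \mu c_sr/n=\mu r/d, \tag{1}$$
where $\|\cdot\|_{2,\infty}$ is the largest row norm.

Cai, Huang, Lu and You [1] developed the algorithm HSNLD for large $\kappa$, motivated by nearly coincident frequencies. Their guarantee assumes (1) and asks for order $c_s^2\mu^2r^2\kappa^4\log n$ samples. However, the usual justification for a small $\mu$ is frequency separation, which is absent in that regime. This raises a question:

> How coherent can a Hankel matrix with condition number $\kappa$ be?

Singular values place no restriction on the singular vectors of a general matrix. We show that they place a strong restriction on those of a Hankel matrix.

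### 1.1 Assumptions

**Assumption 1 (Spectral sparsity).** We have $x_t=\sum_{j=1}^r a_jz_j^t$, with $1\le r\le d$, nonzero amplitudes $a_j$, and distinct nonzero nodes $z_j\in\mathbb C$.

**Assumption 2 (No damping).** All nodes lie on the unit circle $\mathbb T$.

Assumption 1 holds throughout, and Assumption 2 only where stated. We measure damping by
$$\Gamma_\pm=\sum_j\log^+|z_j|^{\pm2},\qquad \Gamma=\Gamma_-+\Gamma_+,\qquad \gamma=d\Gamma/r .$$

### 1.2 Notation

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Integrals over $\mathbb T$, convolutions and measures $|O|$ use normalized arc length. The distance $\operatorname{dist}$ is angular, with values in $[0,\pi]$.

We identify the space $\mathbb P_L$ of polynomials of degree less than $L$ with $\mathbb C^L$. Its Euclidean norm $\|\cdot\|$ is the $L^2(\mathbb T)$ norm. Boldface denotes vectors and vector-valued polynomials. The Poisson kernel is $K_y(\theta)=\sinh y/(\cosh y-\cos\theta)$.

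Let $E$ be the span of the sequences $(z_j^t)_{t\in\mathbb Z}$, and write $\|f\|_L^2=\sum_{0\le t<L}|f_t|^2$. The squared row norms of $U$ are
$$\ell_i=\max_{0\ne f\in E}|f_i|^2/\|f\|_d^2 .$$
The same formula with $n_2$ in place of $d$ applies to $V$. Since $E$ is shift invariant, no row of $V$ is longer than the longest row of $U$. Thus $\mu=\frac dr\max_i\ell_i$. In particular, $1\le\mu\le d/r$, and $\mu$ does not depend on the amplitudes.

### 1.3 Related work and contributions

Incoherence underlies both convex and nonconvex Hankel recovery [1–4]. It is normally bounded through the Vandermonde matrix $\Phi=(z_j^t)_{t<d,\,j\le r}$. For undamped signals,
$$\mu\le\mu_1:=d/\sigma_r^2(\Phi). \tag{2}$$
Separated frequencies give $\mu_1=O(1)$ [5, 6]. Bounds of this type cover repeated and damped nodes [7, 8], and also enter the analysis of ESPRIT [9, Lemma 3]. When nodes collide, $\mu_1$ diverges, at rates studied in [10, 11].

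Without separation, the known inequalities for exponential sums depend on $r$. The bound in [12], see also [13], is the continuous form of $\mu=O(r)$. Turán's lemma bounds growth over a doubled window by $e^{O(r)}$; see [14] for recent optimal extrapolation bounds. Wu, Cai, Xu and Yang [15, Remark 2] observed that two frequencies can merge while $\kappa$ stays bounded. Hence $\kappa$ does not control $\mu_1$, and (2) cannot answer our question. We know of no earlier bound on $\mu$ in terms of $\kappa$ alone.

We prove the following.

1. **Incoherence from conditioning.** Undamped signals satisfy $\mu\le C\log(2\kappa)$. This also improves (2) exponentially, to $\mu\le C\log(2\mu_1)$.
2. **Unavoidable ill-conditioning.** The least $\kappa$ over all amplitudes is polynomially equivalent to the extrapolation constant of $E$. This replaces $r$ by $\log(2\kappa)$ in the Turán growth bound.
3. **Sharpness.** We determine the worst-case order of $\mu$ for all $d,r,\kappa$, and show that the logarithm is a real sampling cost.

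Several tools are classical: displacement identities and Bezoutians [16], Rivlin's inequality [17], Chebyshev windows, and Hankel operators of Blaschke products [18]. Our density criterion is in the spirit of Landau [19]. The sampling obstruction uses the endpoint effect familiar from polynomial least squares [20].

## 2 Proposed method

The upper bounds on $\mu$ and on $\kappa$ come from two different constructions.

**The extremal annihilating filter.** Suppose $r<d$. Let $q(w)=\prod_j(w-z_j)$, so that
$$W=q\mathbb P_{d-r}=\{P\in\mathbb P_d:P^\top X=0\}.$$
Choose a unit vector $p\in W$ maximizing $|p(0)|$, and define
$$\mathcal E=-\int_{\mathbb T}\log|p|^2\ge0 .$$
This quantity and the damping determine the incoherence up to a factor of two. We show that $|p|$ is small only on a set of measure $O(r/d)$. A Bezoutian identity then bounds the average depth of $\log|p|$ on that set in terms of $\log(2\kappa)$.

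**All-pass amplitudes.** Under Assumption 2, fix $y>0$ and put $\rho=e^{-y}$. Define amplitudes by partial fractions:
$$B(w)=\prod_j\frac{w-\rho\bar z_j}{1-\rho z_jw},\qquad \frac{B(w)-B(0)}{w}=\sum_j\frac{a_j}{1-\rho z_jw}. \tag{3}$$
No pole of $B$ cancels, so each $a_j$ is nonzero. These amplitudes compensate for collisions between nodes. The resulting condition number depends on the smoothed node density
$$\Delta(y)=\max_\theta\sum_jK_y(\theta-\arg z_j).$$
The function $\Delta$ is nonincreasing, and $\Delta=d$ corresponds to the Nyquist density.

## 3 Theoretical results

The first statement reduces incoherence to $\mathcal E$.

**Proposition 1.** If $r<d$, then
$$1-\ell_0=e^{-\Gamma_--\mathcal E},\qquad 1-\ell_{d-1}=e^{-\Gamma_+-\mathcal E},\qquad \max_i\ell_i\le\ell_0+\ell_{d-1}.$$
Moreover, $\int(|p|-1)^2\le6r/d$.

*Proof.* See Section 4.2.

**Theorem 1 (Incoherence from conditioning).** Under Assumption 1,
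$$\tfrac13\min\{\gamma,d/r\}\le\mu\le\gamma+C\min\{r,\ \log(2\kappa(1+\gamma))\}.$$
In particular, every undamped signal satisfies $\mu\le C\log(2\kappa)$.

*Proof.* See Section 4.3.

The constant is independent of the rank, the dimensions and the aspect ratio. The alternative $O(r)$ is the discrete counterpart of [12]; the logarithmic alternative is the new one.

### 3.1 Prescribed frequencies

Under Assumption 2, let $\kappa_\star$ be the infimum, over all nonzero amplitudes, of the condition number of the $d\times d$ Hankel matrix. Define the extrapolation constant
$$\Theta=\max_{0\ne f\in E}\|f\|_{2d}/\|f\|_d .$$

**Theorem 2 (Best possible conditioning).** Suppose Assumption 2 holds.

(a) We have $\kappa_\star\le6\Theta^2$. Conversely, $\Theta\le(2\kappa)^C$ for all amplitudes and all $n_2\ge d$. Hence
$$\log(2\kappa_\star)\asymp\log(2\Theta).$$

(b) Let $0<\varepsilon<1$. If $\Delta(y)\le(1-\varepsilon)d$, then $\kappa_\star\le e^{2yd}/\varepsilon$. Conversely, for all amplitudes,
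$$\Delta\big(C_\varepsilon\log(2\kappa)/d\big)\le(1+\varepsilon)d,$$
where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof.* See Section 4.4.

Thus frequencies force ill-conditioning through the scale on which they exceed the Nyquist density. Their minimum separation does not appear. Since $\mu$ is independent of the amplitudes, we may choose favorable ones before applying Theorem 1.

**Corollary 1.** Under Assumption 2,
$$\mu\le C\log(2\Theta)\qquad\text{and}\qquad\mu\le C\log(2\mu_1).$$
If $k\ge1$ and every arc of angular length $4\pi k/d$ contains at most $k$ nodes, then $\mu\le Ck$.

*Proof.* See Section 4.6.

### 3.2 Sharpness and partial observation

Let $\Omega$ consist of $m$ independent uniform samples from $\{0,\dots,n-1\}$, counted with multiplicity. Let $\varsigma_t$ be the length of the $t$-th antidiagonal of $X$.

**Theorem 3 (Sharpness).** Let $n_2=d$, and let $1\le k\le r$ be integers with $rk\le d/8$. There is an undamped signal with
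$$\kappa\le4e^{32k},\qquad \mu\ge ck .$$
Its space $E$ contains a nonzero $h$ such that, for each $m\le rk/128$, with probability at least $3/4$,
$$\frac nm\sum_{t\in\Omega}\varsigma_t|h_t|^2\le C\Big(\frac m{rk}\Big)^2\sum_{t=0}^{n-1}\varsigma_t|h_t|^2. \tag{4}$$

*Proof.* See Section 4.5.

**Corollary 2 (Worst-case incoherence).** For all $1\le r\le d$ and $\kappa_0\ge1$, the supremum of $\mu$ over undamped $d\times d$ Hankel matrices of rank $r$ with $\kappa\le\kappa_0$ satisfies
$$\sup\mu\asymp\min\{r,\ d/r,\ \log(2\kappa_0)\}.$$

Following [1], let $\mathcal G$ be the isometric Hankel lift, so that $\mathcal Ge_t$ is the indicator of the $t$-th antidiagonal divided by $\sqrt{\varsigma_t}$. Put $\Pi_\Omega=\sum_{t\in\Omega}e_te_t^\top$, and let $\mathcal P_T$ project onto the tangent space $T=\{UM^*+M'V^*\}$. The local analyses in [1–4] rest on the condition
$$\big\|\mathcal P_T\mathcal G\big(\tfrac nm\Pi_\Omega-I\big)\mathcal G^*\mathcal P_T\big\|\le\varepsilon. \tag{5}$$

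**Corollary 3 (Sampling cost).** Under Assumption 2, for $0<\varepsilon<1$, condition (5) holds with probability at least $1-2n^{-2}$ if
$$m\ge C\varepsilon^{-2}c_s\,r\log(2\kappa)\log n.$$
Conversely, let $n_2=d$ and $C\le\log\kappa_0\le\min\{r,d/r\}$. For some undamped signal with $\kappa\le\kappa_0$, condition (5) with $\varepsilon=1/2$ fails with probability at least $3/4$ whenever $m\le cr\log\kappa_0$.

*Proofs.* See Section 4.6.

**Remark 1.** For undamped signals, any guarantee stated under (1) can be read with $\mu=C\log(2\kappa)$ and no incoherence hypothesis. The obstruction (4) does not depend on the algorithm. For small $\eta$, the signals $x$ and $x+\eta h$ have the same rank and nearly the same condition number, but their difference is attenuated by a factor of order $rk/m$ or more on the samples.

## 4 Proofs

Scale $X$ so that $\sigma_r=1$ and $\sigma_1=\kappa$. Let $N=I-\overline{UU^*}$ be the orthogonal projector of $\mathbb P_d$ onto $W$. Let $g_j\in\mathbb P_d\ominus W$ be the interpolant with $g_j(z_i)=\delta_{ij}$. Then
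$$N_{ii}=1-\ell_i,\qquad (I-N)P=\sum_jP(z_j)g_j\quad(P\in\mathbb P_d). \tag{6}$$

### 4.1 Technical lemmas

To remove the aspect ratio, cover the columns of $X$ by $J$ blocks of $d$ consecutive columns, using each column once or twice. Let the blocks start at $t_1,\dots,t_J$, and let $Y$ be their concatenation. Since $XX^*\preceq YY^*\preceq2XX^*$, the nonzero singular values of $Y$ lie in $[1,\sqrt2\kappa]$. For $\mathbb C^J$-valued polynomials, define
$$\mathcal L(\mathbf G)=\sum_j\mathbf a_j^\top\mathbf G(z_j),\qquad \mathbf a_j=a_j(z_j^{t_1},\dots,z_j^{t_J})^\top.$$
Then $Y$ is the matrix of the bilinear form $\mathcal L(P\mathbf G)$ on $\mathbb P_d\times\mathbb P_d^J$.

**Lemma 1.**

(a) If $P\in\mathbb P_a$, $\mathbf G\in\mathbb P_b^J$ and $a+b\le2d$, then $|\mathcal L(P\mathbf G)|\le2\kappa\|P\|\|\mathbf G\|$.

(b) If $f_t=\sum_jc_jz_j^t$, there is $\mathbf G\in\mathbb P_d^J$ with $\|\mathbf G\|\le\|f\|_d$ and $\mathbf a_j^\top\mathbf G(z_j)=c_j$ for all $j$.

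*Proof.* For $a,b\le d$, part (a) holds with constant $\sqrt2\kappa$. If $b>d$, split the coefficients as $\mathbf G=\mathbf G_0+w^{b-d}\mathbf G_1$, with $\mathbf G_0\in\mathbb P_{b-d}^J$ and $\mathbf G_1\in\mathbb P_d^J$. Apply the first case to $(P,\mathbf G_0)$ and $(w^{b-d}P,\mathbf G_1)$. The case $a>d$ is symmetric.

For (b), take the least-norm solution of $Y\mathbf G=(f_t)_{t<d}$ and use that $\Phi$ has full column rank. ∎

When $d\ge4$, put $s=\lfloor d/4\rfloor\ge d/7$. For $z\in\mathbb T$, let
$$D_z(w)=\frac1s\sum_{t=0}^{s-1}(\bar zw)^t,\qquad\text{so that}\qquad D_z(z)=1,\quad\|D_z\|^2=1/s.$$

**Lemma 2.** For $z\in\mathbb T$ and $0<\delta<\pi$, there is a polynomial $Q=Q_{z,\delta}$ of degree at most $2s$ with $Q(z)=1$ and $|Q|\le1$ on $\mathbb T$, such that $|Q(w)|\le2e^{-s\delta}$ when $\operatorname{dist}(w,z)\ge\delta$.

*Proof.* With $T_{2s}$ the Chebyshev polynomial, take
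$$Q(ze^{\mathrm i\theta})=e^{\mathrm is\theta}\,\frac{T_{2s}(\cos(\theta/2)/\cos(\delta/2))}{T_{2s}(1/\cos(\delta/2))}.$$
Since $1/\cos(\delta/2)\ge\cosh(\delta/2)$, the denominator is at least $\cosh(s\delta)$. ∎

The next lemma is a form of Rivlin's inequality that retains the contribution of zeros on the circle. Put
$$\Lambda_y(\theta)=\int_0^yK_t(\theta)\,dt=\log\frac{\cosh y-\cos\theta}{1-\cos\theta}.$$

**Lemma 3.** Let $F$ have degree at most $d$, and let $Z$ be any set of its zeros on $\mathbb T$. If $\zeta\in\mathbb T$, $F(\zeta)\ne0$ and $y>0$, then
$$\log|F(\zeta)|+\frac12\sum_{a\in Z}\Lambda_y(\operatorname{dist}(\zeta,a))\le\frac{yd}2+(K_y*\log|F|)(\zeta).$$

*Proof.* Delete zeros at the origin and reflect the other interior zeros, keeping $|F|$ fixed on $\mathbb T$. With $\rho=e^{-y}$, the convolution then equals $\log|F(\rho\zeta)|$. Each zero $a$ satisfies
$$|\rho\zeta-a|^2=\rho|\zeta-a|^2+(1-\rho)(|a|^2-\rho)\ge\rho|\zeta-a|^2 .$$
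When $|a|=1$, the logarithm of the ratio of the outer expressions is $\Lambda_y(\operatorname{dist}(\zeta,a))$. Take logarithms and sum over the zeros. ∎

**Lemma 4.** Suppose Assumption 2 holds, and write $S_y(f)=\sum_{t\ge0}e^{-2yt}|f_t|^2$.

(a) If $\Delta(y)\le(1-\varepsilon)L$, then $S_y(f)\le\varepsilon^{-1}\|f\|_L^2$ for all $f\in E$.

(b) If $S_y(f)\le M\|f\|_d^2$ for all $f\in E$, then the amplitudes (3) give a $d\times d$ Hankel matrix with condition number at most $Me^{2yd}$.

*Proof.* (a) For $f_t=\sum_jc_jz_j^t$, put
$$F(w)=\sum_{t\ge0}\rho^tf_tw^t=\sum_j\frac{c_j}{1-\rho z_jw}.$$
On $\mathbb T$ we have $\bar wB\bar F=B\sum_j\bar c_j/(w-\rho\bar z_j)$, which is analytic in the disk. Thus $\bar BF$ has only negative Fourier modes, and
$$0\ge\langle-\mathrm i\partial_\theta(\bar BF),\bar BF\rangle=\sum_{t\ge0}t\rho^{2t}|f_t|^2-\int(\partial_\theta\arg B)|F|^2 .$$
Since $\partial_\theta\arg B=\sum_jK_y(\theta+\arg z_j)\le\Delta(y)$, the indices $t\ge L$ carry at most a fraction $1-\varepsilon$ of $S_y(f)$.

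(b) Let $B_t$ be the Taylor coefficients of $B$. By (3), the infinite Hankel matrix $H=(B_{i+j+1})$ equals $(\rho^{i+j}x_{i+j})$. Let $\mathsf T_B$ be the lower triangular Toeplitz matrix of $B$. Since $|B|=1$ on $\mathbb T$, this matrix is an isometry and $HH^*+\mathsf T_B\mathsf T_B^*=I$. Hence all $r$ nonzero singular values of $H$ equal one.

The Vandermonde factorization therefore gives $H=ZRZ^\top$, where $R$ is unitary and the columns of $Z$ form an orthonormal basis of $\{(\rho^tf_t)_{t\ge0}:f\in E\}$. Keep the first $d$ rows of $Z$ and multiply row $t$ by $\rho^{-t}$, obtaining $Z_1$. By hypothesis, its singular values lie in $[M^{-1/2},e^{yd}]$. The finite Hankel matrix is $Z_1RZ_1^\top$. ∎

### 4.2 Proof of Proposition 1

Write $p=q\varphi$. Since $p$ is a unimodular multiple of $N1/\|N1\|$, we have $|p(0)|^2=1-\ell_0$, and this is positive because $q(0)\ne0$. The polynomial $\varphi$ has no zero in the open disk. Indeed, reflecting such a zero would preserve $\|p\|$ and increase $|p(0)|$.

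Put $W'=q\mathbb P_{d-r-1}$, so that $W=wW'\oplus\mathbb Cp$. For $\phi\in\mathbb P_{d-r}$, let $\phi^\#(w)=w^{d-r-1}\overline{\phi(1/\bar w)}$. The antilinear isometry $q\phi\mapsto q\phi^\#$ exchanges $W'$ and $wW'$. Thus $\tilde p=q\varphi^\#$ satisfies $W=W'\oplus\mathbb C\tilde p$, and
$$1-\ell_{d-1}=|\tilde p_{d-1}|^2=|\varphi(0)|^2.$$
Jensen's formula gives $-\mathcal E=\log|\varphi(0)|^2+\Gamma_+$. Together with $|q(0)|^2=e^{\Gamma_+-\Gamma_-}$, this proves both endpoint formulas.

Set $p^{(1)}=p$ and $p^{(2)}=w\tilde p$. These polynomials have equal moduli on $\mathbb T$. Extend $N$ by zero, and let $\mathsf S$ be the shift. The two orthogonal decompositions of $W$ give
$$N-\mathsf SN\mathsf S^*=p^{(1)}p^{(1)*}-p^{(2)}p^{(2)*}.$$
Summing along diagonals yields the Christoffel–Darboux identity
$$N=\mathsf T_1\mathsf T_1^*-\mathsf T_2\mathsf T_2^*, \tag{7}$$
where $\mathsf T_\nu$ is multiplication by $p^{(\nu)}$. Its diagonal entries give
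$$\ell_i=\sum_{t>i}|p_t|^2+\sum_{t<i}|\tilde p_t|^2\le\ell_0+\ell_{d-1}. \tag{8}$$

For the last assertion, let $e_z=d^{-1/2}(\bar z^t)_{t<d}$ and define
$$a(z)=\|\mathsf T_1^*e_z-\overline{p(z)}e_z\|,\qquad b(z)=\|\mathsf T_2^*e_z\|,\qquad R(z)=\|Ne_z\|^2\in[0,1].$$
The $i$-th entry of $\mathsf T_\nu^*e_z$ is $d^{-1/2}\bar z^i\,\overline{\sum_{t\le d-1-i}p^{(\nu)}_tz^t}$. Parseval's identity and (8) therefore give
$$\int(a^2+b^2)=\frac1d\sum_i\ell_i=\frac rd.$$
Also $\int(1-R)=r/d$. By (7), $\|\mathsf T_1^*e_z\|^2=R+b^2$, so
$$\big||p|-1\big|\le a+b+\sqrt{1-R}.$$
Squaring and integrating gives the bound $6r/d$. ∎

### 4.3 Proof of Theorem 1 (incoherence)

If $r=d$, then $\mu=1$ and the theorem is immediate. Let $r<d$. Proposition 1 gives
$$\max_i\ell_i\ge1-e^{-\Gamma/2}\ge\tfrac13\min\{\Gamma,1\},$$
which is the lower bound. It also gives
$$\mu\le\gamma+2\xi,\qquad \xi:=d\mathcal E/r. \tag{9}$$
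We may assume $d\ge4$, since $\mu\le d/r$. Define
$$u=\big||p|-1\big|,\qquad O=\{|p|<1/2\},\qquad v=\log^+\frac1{2|p|},$$
$$\omega(z)=\min_{\zeta\in\mathbb T}\{v(\zeta)+d\cdot\operatorname{dist}(z,\zeta)\}.$$
Proposition 1 gives $|O|\le24r/d$, and $O\ne\mathbb T$ because $\|p\|=1$. The function $\omega$ is $d$-Lipschitz, is at most $\pi d$, and is positive exactly on $O$. We use two claims, proved below.

**Claim 1.** $\mathcal E\le C\int_O\omega+Cr/d$.

**Claim 2.** There is a function $\Psi\ge2$ such that $\omega\le C\log\Psi$ almost everywhere and
$$\int_O\Psi\le C\frac rd\,M,\qquad M:=1+\frac dr\kappa^2(e^{\Gamma+\mathcal E}-1).$$

First, $\omega(z)\le d\cdot\operatorname{dist}(z,O^c)\le\pi d|O|\le24\pi r$. Claim 1 then gives $\xi\le Cr$.

Next, combine both claims with $\log\Psi\le\log M+\Psi/M$ to obtain $\xi\le C(1+\log M)$. Since $e^t-1\le te^t$, we have $M\le\kappa^2(1+\gamma+\xi)e^{\Gamma+\mathcal E}$. Hence, for an absolute constant $C_0$,
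$$\xi\le C_0\Big[\log(2\kappa(1+\gamma))+\log(1+\xi)+\Gamma+\frac rd\,\xi\Big].$$
If $\Gamma>1$, then $\mu\le d/r<\gamma$. If $d/r\le4C_0$, then $\mu\le4C_0$. In the remaining case, use
$$C_0r\xi/d\le\xi/4,\qquad C_0\log(1+\xi)\le\xi/4+C$$
to conclude that $\xi\le C\log(2\kappa(1+\gamma))$. The theorem follows from (9). ∎

**Proof of Claim 1.** For $t>0$,
$$t^2-1-2\log t\le2\log^+\tfrac1{2t}+3(t-1)^2.$$
For $t\ge1/2$, this follows from $t-1-\log t\le(t-1)^2$. For $t<1/2$, it follows from $t^2-1+2\log2\le3/4$. Since $\int|p|^2=1$, we obtain
$$\mathcal E\le2\int v+18r/d. \tag{10}$$

Fix $z\in O$. Put $y=y(z)=\omega(z)/d\in(0,\pi]$, and let $\zeta$ attain the minimum defining $\omega(z)$. Then $v(\zeta)\le\omega(z)$ and $\operatorname{dist}(z,\zeta)\le y$. Apply Lemma 3 to $2p$ with $Z=\varnothing$. Since $\log^+|2p|\le1+u$,
$$(K_y*v)(\zeta)\le\tfrac32\omega(z)+1+(K_y*u)(\zeta).$$
As a function of $w$, the Poisson kernel centered at $\zeta$ is comparable to $y/(y^2+\operatorname{dist}(w,z)^2)$. Writing $u^*$ for the Hardy–Littlewood maximal function, we get
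$$\frac1{y(z)}\int_{\operatorname{dist}(w,z)\le y(z)}v(w)\le C\big(\omega(z)+1+u^*(z)\big). \tag{11}$$

Now integrate over $z\in O$. For $w\in O$, each $z$ within distance $y(w)/2$ of $w$ satisfies $y(w)/2\le y(z)\le3y(w)/2$. Such a point lies in $O$, and its arc in (11) contains $w$. By Fubini's theorem, the integral of the left side is at least $\frac1{3\pi}\int v$. Finally, the maximal inequality gives
$$\int_O(1+u^*)\le|O|+C|O|^{1/2}\|u\|_{L^2}\le Cr/d.$$
Together with (10), this proves the claim. ∎

**Proof of Claim 2.**

*Step 1: the interpolants.* The polynomial $(w-z_j)g_j$ belongs to $q\mathbb P_{d-r+1}$. It is orthogonal to $wW'$, because $g_j$ is orthogonal to both $W'$ and $wW'$. The orthogonal complement of $wW'$ in $q\mathbb P_{d-r+1}$ is two-dimensional and is spanned by $p^{(1)},p^{(2)}$. Comparing the coefficients of $1$ and $w^d$ gives
$$(w-z_j)g_j=\alpha_{1j}p^{(1)}+\alpha_{2j}p^{(2)},\qquad \alpha_{1j}=-\frac{z_jg_j(0)}{p(0)},\qquad\alpha_{2j}=\frac{(g_j)_{d-1}}{\tilde p_{d-1}}. \tag{12}$$

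By (6), row $i$ of $I-N$ is $\big(\sum_j(g_j)_iz_j^t\big)_{t<d}$, and its norm is $\sqrt{\ell_i}$. Apply Lemma 1(b) to rows $0$ and $d-1$. Multiply the resulting polynomials by $-w/p(0)$ and $1/\tilde p_{d-1}$, respectively. By Proposition 1, this gives polynomials $\mathbf A_1,\mathbf A_2$ of degree at most $d$ with
$$\mathbf a_j^\top\mathbf A_\nu(z_j)=\alpha_{\nu j},\qquad\|\mathbf A_\nu\|^2\le e^{\Gamma+\mathcal E}-1. \tag{13}$$

*Step 2: the majorant.* For a scalar or vector polynomial $F$ of degree at most $L$, write $F[z,w]=(F(z)-F(w))/(z-w)$. Its coefficient of $w^i$ is $\sum_{t>i}F_tz^{t-1-i}$. Thus, for $z\in\mathbb T$,
$$\|F[z,\cdot]\|\le L\|F\|,\qquad \int_{z\in\mathbb T}\|F[z,\cdot]\|^2\le L\|F\|^2. \tag{14}$$
Define
$$\Psi_1(z)=s\|pD_z\|^2,\qquad \Psi_2(z)=\kappa^2\sum_{\nu=1}^2\Big(|\mathbf A_\nu(z)|^2+\frac1d\|\mathbf A_\nu[z,\cdot]\|^2\Big),$$
and put $\Psi=C_1(1+\Psi_1+\Psi_2)$ for a large absolute constant $C_1\ge2$.

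The function $\Psi_1$ is a Fejér mean of $|p|^2\le2+2u^2$, so $\int_O\Psi_1\le Cr/d$. By (13) and (14), $\int\Psi_2\le4\kappa^2(e^{\Gamma+\mathcal E}-1)$. This proves the required integral bound.

*Step 3: a Bezoutian identity.* Fix $z\in\mathbb T$ that is not a node, and let $0<\delta<\pi$. Put
$$F_\nu=p^{(\nu)}D_zQ_{z,\delta},\qquad\beta=\|F_1\|=\|F_2\|.$$
Each $F_\nu$ has degree less than $d+3s$, vanishes at every node, and satisfies $F_\nu(z)=p^{(\nu)}(z)$. In particular, $|p(z)|\le\sqrt{2d}\,\beta$. Form
$$\mathbf G_\nu(w)=\frac{F_\nu(z)\mathbf A_\nu(w)-\mathbf A_\nu(z)F_\nu(w)}{z-w}=\mathbf A_\nu(z)F_\nu[z,w]-F_\nu(z)\mathbf A_\nu[z,w].$$
Then $\mathbf G_\nu\in\mathbb P_{d+3s}^J$ and $\mathbf a_j^\top\mathbf G_\nu(z_j)=\alpha_{\nu j}p^{(\nu)}(z)/(z-z_j)$. Evaluate (6) at $z$ with $P=D_z$, and substitute (12). This gives
$$1=(ND_z)(z)+\mathcal L(D_z\mathbf G_1)+\mathcal L(D_z\mathbf G_2). \tag{15}$$

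The polynomial $\mathsf T_\nu^*D_z$ is the analytic part of $\overline{p^{(\nu)}}D_z$. It lies in $\mathbb P_s$ and has norm at most $\|pD_z\|$. Hence (7) gives
$$|(ND_z)(z)|\le2|p(z)|\sqrt{\Psi_1(z)}\le C\beta\sqrt{d\,\Psi_1(z)}.$$
Since $s+(d+3s)\le2d$, Lemma 1(a) and (14) give
$$|\mathcal L(D_z\mathbf G_\nu)|\le\frac{2\kappa\beta}{\sqrt s}\Big(2d|\mathbf A_\nu(z)|+\sqrt{2d}\,\|\mathbf A_\nu[z,\cdot]\|\Big)\le C\beta\sqrt{d\,\Psi_2(z)}.$$
Thus (15) implies $1\le Cs\beta^2(\Psi_1(z)+\Psi_2(z))$.

*Step 4: localization.* By Lemma 2,
$$s\beta^2\le\max_{\operatorname{dist}(\zeta,z)\le\delta}|p(\zeta)|^2+4e^{-2s\delta}\Psi_1(z).$$
For large enough $C_1$, it follows that
$$1\le\Psi(z)\max_{\operatorname{dist}(\zeta,z)\le\delta}|p(\zeta)|^2+\Psi(z)^2e^{-2s\delta}.$$
Choose $\delta=2\log\Psi(z)/s$. If $\delta\ge\pi$, then $\omega(z)\le\pi d\le14\log\Psi(z)$ directly. Otherwise the last term is at most $1/4$, so some $\zeta$ within distance $\delta$ has $|p(\zeta)|^2\ge1/(2\Psi(z))$. Therefore
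$$\omega(z)\le\tfrac12\log\Psi(z)+\delta d\le15\log\Psi(z).\qquad∎$$

### 4.4 Proof of Theorem 2 (best possible conditioning)

**Upper bounds on $\kappa_\star$.** The first assertion of (b) is Lemma 4 with $L=d$.

For (a), shift invariance shows that the norm of $f\in E$ on $[ld,(l+1)d)$ is at most $\Theta^l\|f\|_d$. Choose $e^{yd}=2\Theta$. Then $S_y(f)\le\frac43\|f\|_d^2$, and Lemma 4(b) gives $\kappa_\star\le\frac{16}3\Theta^2$.

For the converse statements we may assume $d\ge4$. If $d\le3$, the recurrence with characteristic polynomial $q$ has bounded coefficients, so $\Theta\le C$. The density assertion then follows from the general bound
$$\Delta(y)\le d\coth(y/2). \tag{16}$$

**The density bound.** Put $\delta=C_2\log(2\kappa)/d$, where $C_2\ge2$ is large enough that $28\kappa e^{-s\delta}<1$. For small $\eta>0$, put
$$y=\delta/\eta,\qquad y'=\delta/\eta^3.$$
We show that $\Delta(y'/\eta)\le(1+o(1))d$ as $\eta\to0$, uniformly in all other parameters. If $y'\ge1$, this follows from (16). Assume $y'<1$.

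Fix $j$, and let $D=D_{z_j}$ and $Q=Q_{z_j,\delta}$. Since $g_j\perp W$,
$$\|g_j\|\le\|g_j^\top Y\|=\sqrt d\,|\mathbf a_j|.$$
Apply Lemma 1(a) to $P=D$ and $\mathbf G=g_jDQ\,\bar{\mathbf a}_j/|\mathbf a_j|$. This gives $|\mathbf a_j|\le(2\kappa/s)\|g_jQ\|_\infty$, where the supremum is over $\mathbb T$. Consequently,
$$\|g_j\|_\infty\le\sqrt d\,\|g_j\|\le14\kappa\|g_jQ\|_\infty .$$
By the choice of $\delta$, the maximum of $|g_jQ|$ is attained at some $\zeta$ within distance $\delta$ of $z_j$. There $|g_j(\zeta)|\ge\|g_j\|_\infty/(14\kappa)$, and Lemma 3 gives
$$\sum_{i\ne j}\Lambda_y(\operatorname{dist}(\zeta,z_i))\le yd+2\log(14\kappa). \tag{17}$$

We extend this estimate to the whole circle by convexity. The function $\Lambda_y$ decreases on $(0,\pi]$. With $a=\cosh y$ and $b=\cos\theta$,
$$\Lambda_y''(\theta)=\frac{(a-1)(a+1-b-b^2)}{(a-b)^2(1-b)}\ge0.$$
Let $\lambda$ be the $2\pi$-periodic function given by
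$$\lambda(\theta)=\Lambda_y(\min\{|\theta|+\delta,\pi\}),\qquad|\theta|\le\pi.$$
It is continuous, and convex on $[0,2\pi]$. Thus $\sum_i\lambda(\theta-\arg z_i)$ is convex between consecutive nodes and attains its maximum at a node. Since $\lambda(0)\le\log(C/\eta^2)$ and $yd=C_2\log(2\kappa)/\eta$, inequality (17) gives
$$\max_\theta\sum_i\lambda(\theta-\arg z_i)\le yd+2\log(14\kappa)+\lambda(0)\le(1+o(1))yd. \tag{18}$$

Finally, $K_t(\theta)\ge2t/(t^2+\theta^2)$, so $\Lambda_y(\theta)\ge\log(1+y^2/\theta^2)$. Hence
$$\frac1{2\pi}\int_{-\eta y'}^{\eta y'}\lambda(\theta)\,d\theta\ge\frac y\pi\int_\eta^{1/\eta}\log(1+t^{-2})\,dt=(1-o(1))y.$$
Also $|\partial_\theta\log K_{y'}|\le1/\sinh y'\le1/y'$. These facts imply $K_{y'}*\lambda\ge(1-o(1))yK_{y'}$ pointwise. Convolving the sum in (18) with $K_{y'}$ yields $\Delta(y')\le(1+o(1))d$. Since $\Delta$ is nonincreasing, (b) follows by choosing $\eta$ in terms of $\varepsilon$.

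**The extrapolation bound.** Put $l=\lfloor d/2\rfloor$ and $L=d+l\ge7d/5$. By (b), some $y\le C\log(2\kappa)/d$ satisfies $\Delta(y)\le6d/5\le6L/7$. Lemma 4(a) gives
$$\|f\|_{3d}\le\sqrt7\,e^{3yd}\|f\|_L\qquad(f\in E). \tag{19}$$

Given $f\in E$, Lemma 1(b) supplies $\mathbf G$ with $f_t=\mathcal L(w^t\mathbf G)$ and $\|\mathbf G\|\le\|f\|_d$. Split its coefficients as $\mathbf G=\mathbf G_0+w^l\mathbf G_1$, with both parts in $\mathbb P_{d-l}^J$. The sequences $f^{(i)}_t=\mathcal L(w^t\mathbf G_i)$ belong to $E$, and $f_t=f_t^{(0)}+f^{(1)}_{t+l}$.

Since $L+(d-l)=2d$, Lemma 1(a) gives $\|f^{(i)}\|_L\le2\kappa\|f\|_d$. By (19),
$$\|f\|_{2d}\le\|f^{(0)}\|_{3d}+\|f^{(1)}\|_{3d}\le(2\kappa)^C\|f\|_d.\qquad∎$$

### 4.5 Proof of Theorem 3 (sharpness)

We first use repeated nodes and then separate them. Let $b=\lfloor r/k\rfloor$. Place $k$ nodes at each $b$-th root of unity, and the remaining $r-bk<k$ nodes at $1$. The sum of the translates of $K_y$ by these roots is $bK_{by}(b\theta)$. For $y=16k/d$, we therefore have
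$$\Delta(y)\le2kb\coth(by/2)\le2r+4k/y\le d/2. \tag{20}$$

Let $l=\lceil k/2\rceil$ and $\tau=n/l^2$. Define a polynomial $\chi$ of degree $2(l-1)<k$ by
$$\chi(n\sin^2\theta)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^4 .$$
It satisfies $\chi(0)=1$ and $0\le\chi(t)\le\min\{1,(\tau/t)^2\}$ on $(0,n]$. It is at least $(2/\pi)^4$ on $[0,\tau/2]$.

Set $h_t=\chi(t)$ when $b\mid t$, and $h_t=0$ otherwise. This sequence is a combination of the sequences $t^i\zeta^t$ with $i<k$ and $\zeta^b=1$. Put $H=\tau/b$, so that $8\le H\le8n/(rk)$. Using $\varsigma_t=\min\{t+1,n-t\}$ and summing the bounds on $\chi$, we obtain, for $L\ge1$,
$$\|h\|_d^2\le CH,\qquad\sum_{t=0}^{n-1}\varsigma_t|h_t|^2\ge cbH^2,\qquad\sum_{\substack{0\le t<n\\ t\notin I_L}}\varsigma_t|h_t|^2\le\frac{CbH^2}{L^2}, \tag{21}$$
where $I_L=\{bi:0\le i\le LH\}$.

Now move the nodes slightly along $\mathbb T$ so that they are distinct. Divided differences show that the new space $E$ contains a sequence arbitrarily close to $h$ on $[0,n)$. Rename it $h$. For a sufficiently small perturbation, $|h_0|\ge1/2$ and $\Delta(y)\le3d/4$. Moreover, (21) persists, with adjusted constants, for the finitely many values $L=rk/(128m)\ge1$.

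Lemma 4 gives amplitudes with $\kappa\le4e^{32k}$. The first estimate in (21) gives $\ell_0\ge c/H$, and hence $\mu\ge ck$.

For $L=rk/(128m)$, the probability that $\Omega$ meets $I_L$ is at most $2mLH/n\le1/8$. By Markov's inequality, with probability at least $7/8$, the samples outside $I_L$ contribute at most $8CbH^2/L^2$ to the left side of (4). Comparison with the middle estimate in (21) proves (4). ∎

### 4.6 Proofs of the corollaries

**Corollary 1.** The first bound follows from Theorems 1 and 2(a).

For the second, we may assume $r\ge2$. Let $\vartheta$ be the least angular separation. Applying $\Phi$ to the difference of the corresponding coordinate vectors gives $2d/\mu_1\le d^3\vartheta^2/3$. The large sieve inequality states that $\sigma_1^2(\Phi)\le d+2\pi/\vartheta$; see [6]. Since $\mu_1\ge1$, it follows that $\sigma_1^2(\Phi)\le4d\sqrt{\mu_1}$. Thus the Hankel matrix $\Phi\Phi^\top$ has condition number at most $4\mu_1^{3/2}$, and Theorem 1 applies.

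For the last assertion, the case $k>d/16$ follows from $\mu\le d$. Otherwise, divide each half circle starting at $\theta$ into arcs of length $4\pi k/d$. Monotonicity of $K_y$ on $[0,\pi]$ gives
$$\Delta(y)\le2k\coth(y/2)+d/2\le2k+4k/y+d/2.$$
For $y=32k/d$, this is at most $3d/4$. Hence $\kappa_\star\le4e^{64k}$, and Theorem 1 gives $\mu\le Ck$. ∎

**Corollary 2.** The upper bound follows from Theorem 1 and $\mu\le d/r$. For the lower bound, apply Theorem 3 with
$$k=\Big\lfloor\min\Big\{r,\ \frac d{8r},\ \frac1{32}\log\frac{\kappa_0}4\Big\}\Big\rfloor \tag{22}$$
if $k\ge1$. Otherwise the claimed order is constant. In that case, take $r$ distinct $d$-th roots of unity with unit amplitudes, which give $\kappa=\mu=1$. ∎

**Corollary 3.** The upper bound combines Theorem 1 with the standard concentration argument of [2]. The unit-norm matrix $\mathcal Ge_t$ has at most one nonzero entry in each row and column. Therefore $\|\mathcal P_T\mathcal Ge_t\|_{\mathrm F}^2\le2\mu r/d$.

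The operator $\frac nm\mathcal P_T\mathcal G\Pi_\Omega\mathcal G^*\mathcal P_T$ is thus a sum of $m$ independent positive operators, each of norm at most $2\mu c_sr/m$. They act on a common space of dimension at most $n$, and the expected sum has norm at most one. Matrix Bernstein [21] bounds the failure probability of (5) by
$$2n\exp\big(-c\varepsilon^2m/(\mu c_sr)\big).$$
Substitute $\mu\le C\log(2\kappa)$.

For the converse, use Theorem 3 with $k$ from (22), so that $k\asymp\log\kappa_0$. The Hankel matrix of $h$ has its column space inside that of $X$, and therefore belongs to $T$. When $m\le crk$, inequality (4) shows that this matrix violates (5) with $\varepsilon=1/2$. ∎

## 5 Conclusion

For undamped signals, incoherence follows from conditioning at the sharp cost $\log(2\kappa)$. The conditioning that the frequencies themselves force is determined, up to absolute powers, by their extrapolation constant.

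We have not optimized the constants. The sampling upper bound concerns the local condition (5), and we do not claim that HSNLD converges from that many samples. The proofs use one-variable polynomial division, so the corresponding question for multilevel Hankel matrices is left open.
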